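# Staircase Mechanisms for Optimal Differential Privacy Beyond Convex Sensitivity Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized staircase mechanism is known to be the optimal additive noise mechanism for a query in $\mathbb R^d$ whose sensitivity space is convex. We extend this guarantee to non-convex sensitivity spaces, addressing a question of Kulesza et al. [2025]. If the $m$-fold Minkowski sum of the sensitivity space is convex, then the staircase for its convex hull exactly minimizes the expected hull norm whenever $\varepsilon\le 4\sqrt{d-1}/(2m+1)$. Similar guarantees hold for other losses. The result covers spheres, sums of outer products and covariance matrices, and the order $\sqrt d$ cannot be improved. For every rotation-invariant sensitivity space in dimension $d\ge2$ we find an optimal mechanism, a *notched* staircase, at every $\varepsilon$. Finally, for arbitrary sensitivity spaces we bound the cost of passing to the convex hull by a factor independent of the dimension. For star-shaped spaces the best such factor is $\sinh(\varepsilon/2)/(\varepsilon/2)$.

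## 1 INTRODUCTION

A vector statistic is usually made differentially private by adding noise. The noise has to hide every change that a single record can cause, and the set of these changes is called the *sensitivity space*. This set is often far from convex. A normalized embedding moves a sum by a unit vector, a user with few contributions moves it by a sparse vector, and a data point moves a covariance matrix by a matrix of rank at most two.

The usual response is to protect the convex hull $K$ of the sensitivity space. Hardt and Talwar [2010] did so with the $K$-norm mechanism, and Awan and Slavković [2021] showed that the hull is the best choice within that family. Joseph and Yu [2024] gave efficient samplers for several such hulls. For covariance matrices, d'Orsi et al. [2026] determined the optimal error in Schatten norms up to constant factors.

A second line of work asks for exact optimality. Geng and Viswanath [2014] proved that staircase noise is optimal in one dimension, and Geng et al. [2015] treated the $\ell_1$ ball in the plane. Kulesza et al. [2025] proved that a generalized staircase minimizes the expected sensitivity norm for every convex sensitivity space. Melbourne et al. [2026] obtained this for all monotone functions of the norm. Convexity matters in these results: for a sensitivity space made of two segments, the hourglass mechanism of Kulesza et al. [2023] beats the staircase. Kulesza et al. [2025] asked how to find optimal mechanisms for other non-convex spaces.

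In this paper we show that convexity of the sensitivity space can be replaced by convexity of one of its Minkowski sums, in an explicit range of $\varepsilon$. For example, the staircase is exactly optimal for covariance matrices of any size, in the hull norm, whenever $\varepsilon\le1$. We also show where optimality ends, solve the rotation-invariant case completely, and bound the possible gain over the staircase for every sensitivity space.

## 2 PRELIMINARIES

The sensitivity space of a query $T$ with values in $\mathbb R^d$ is the set $S$ of differences $T(D)-T(D')$ over neighboring datasets. It satisfies $S=-S$, and we assume that it is bounded and spans $\mathbb R^d$.

**Definition 1.** A noise distribution $\mathcal P$ is *$(S,\varepsilon)$-private* if $\mathcal P(A)\le e^\varepsilon\mathcal P(A+x)$ for all Borel sets $A$ and all $x\in S$.

This is the condition for $T(D)+Z$, with $Z\sim\mathcal P$, to be $\varepsilon$-differentially private. It does not change if we take the closure of $S$ or add the origin. We therefore assume that $S$ is compact and $0\in S$.

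Write $K=\operatorname{conv}S$, and let $\|\cdot\|$ be the norm with unit ball $K$. Distances in $\mathbb R^d$ are measured in this norm, and $|A|$ denotes volume. We put $q=e^{-\varepsilon}$ and
$$S_m=\{x_1+\dots+x_m:x_1,\dots,x_m\in S\}.$$
See Fradelizi et al. [2018] for a survey of how such sums approach convexity. We call $S$ *star-shaped* if $tS\subseteq S$ for all $t\in[0,1]$.

### 2.1 Optimal Additive Noise

A *loss* is a non-decreasing function $\phi:[0,\infty)\to[0,\infty)$ with $\int_0^\infty\phi(r)r^{d-1}e^{-\varepsilon r}dr<\infty$.

**Definition 2.** A noise distribution is *$(S,\varepsilon)$-optimal for $\phi$* if it is $(S,\varepsilon)$-private and minimizes $\mathbb E\,\phi(\|Z\|)$ among all such distributions. When no loss is mentioned we take $\phi(r)=r$, and we call $\mathbb E\|Z\|$ the *error*.

**Definition 3** (Kulesza et al., 2025)**.** The *staircase* with parameter $\gamma$ is the distribution with density proportional to $f_\gamma(\|x\|)$, where $f_\gamma(r)=q^{\lfloor r-\gamma\rfloor}$.

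The staircase is $(K,\varepsilon)$-private, and hence $(S,\varepsilon)$-private. It depends only on $\gamma$ modulo 1. For $\gamma\in(0,1]$ it is the mixture of the uniform distributions on $(\gamma+j)K$, $j\ge0$, with weights proportional to $(\gamma+j)^dq^j$.

The expected loss of the staircase is continuous in $\gamma$ by dominated convergence, so it has a minimum $\lambda_\phi$. For $\phi(r)=r$ we denote this minimum by $h_d$. It depends only on $d$ and $\varepsilon$.

## 3 THEORETICAL RESULTS

### 3.1 Optimal Additive Noise Mechanisms

When $S$ is not convex, a private density can drop by more than a factor $e^\varepsilon$ between nearby points. If $S_m$ is convex, however, the constraints over $m$ or more steps are the same as for $K$. Our main result says that these long-range constraints suffice, provided that the norm of the noise is spread over enough stairs.

**Theorem 1** (Optimality without convexity)**.** *Suppose that $S_m$ is convex. Then some staircase is $(S,\varepsilon)$-optimal for $\phi$ in each of the following cases:*

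*(a) $m=1$;*

*(b) $\phi(r)=r$ and $\varepsilon\le 4\sqrt{d-1}/(2m+1)$;*

*(c) $\phi$ is convex and $\varepsilon\le 2\sqrt d/(4m+1)$;*

*(d) $\phi(2m\sqrt d)\le\lambda_\phi$.*

Case (a) is the known theorem of Kulesza et al. [2025] and Melbourne et al. [2026], which our argument recovers along the way. Case (d) includes the tail probability $\Pr[\|Z\|>t]$ for every $t\ge2m\sqrt d$ and every $\varepsilon$.

The next result shows that the restriction on $\varepsilon$ is necessary and has the right order in $d$. It also shows that the assumption on $S$ cannot simply be dropped. Let $S^\times=\bigcup_{i=1}^d[-e_i,e_i]$ be the sensitivity space of a sum of 1-sparse vectors with entries in $[-1,1]$.

**Theorem 2** (Limits of optimality)**.** *No staircase is $(S,\varepsilon)$-optimal in any of the following cases:*

*(a) $S$ is not convex and $\varepsilon>4d/\Delta$, where $\Delta=\max_{x\in K}\operatorname{dist}(x,S)$;*

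*(b) $d$ is even, $\varepsilon\ge C\sqrt d$ for a suitable absolute constant $C$, and*
$$S=\{(z',z'')\in\mathbb R^{d/2}\times\mathbb R^{d/2}:\ \|z'\|_1+\|z''\|_1\le1,\ \min(\|z'\|_1,\|z''\|_1)\le\tfrac13\};$$

*(c) $d\ge2$, $S=S^\times$, and $\varepsilon>0$ is arbitrary.*

*In case (b), the set $S_2$ is convex.*

### 3.2 Rotation-Invariant Sensitivity Spaces

One way to improve the staircase is to remove mass from points of its second stair that have no neighbor on the first.

**Definition 4** (Notched staircase)**.** For $\gamma\in[0,1]$ and $t\ge0$, let
$$N=\{x:\ t<\|x\|<1,\ \operatorname{dist}(x,S)>\gamma\}.$$
The *notched staircase* with parameters $(\gamma,t)$ has density proportional to $q^{\lfloor\|x\|-\gamma\rfloor+\mathbf 1_N(x)}$.

This distribution is $(S,\varepsilon)$-private for every $S$. Indeed, the notch raises the exponent from 0 to 1 on $N$ and changes nothing elsewhere. If $x\in N$ and $z\in S$, then $\gamma<\|x+z\|<2$, so the exponent at $x+z$ is 0 or 1.

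**Theorem 3** (Optimality of notched staircases)**.** *Let $d\ge2$ and let $S$ be invariant under rotations. For every $\varepsilon>0$ and every loss $\phi$, some notched staircase is $(S,\varepsilon)$-optimal for $\phi$. If $\phi(r)=r$ and $\varepsilon\le d\ln2$, the notch can be taken to be empty.*

### 3.3 Comparison With The Convex Hull

For an arbitrary sensitivity space we can still bound the gain over the staircase. Let $\mathrm{OPT}(S,\varepsilon)$ be the infimum of the error over all $(S,\varepsilon)$-private distributions, including singular ones.

**Theorem 4.** *Every sensitivity space satisfies $\mathrm{OPT}(S,\varepsilon)\ge d/(e^\varepsilon-1)$. If $S$ is star-shaped, then*
$$\mathrm{OPT}(S,\varepsilon)\ge\frac d{2\sinh(\varepsilon/2)},$$
*with equality for $S=S^\times$.*

The $K$-norm mechanism, whose density is proportional to $e^{-\varepsilon\|x\|}$, has error $d/\varepsilon$. Thus $h_d\le d/\varepsilon$ by Theorem 1(a). There is a nearly matching lower bound.

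**Lemma 1.** $h_d\ge1/(e^{\varepsilon/d}-1)\ge d/\varepsilon-1/2$.

Combining these bounds with Theorem 4 gives the following.

**Corollary 1.** *The error of the best staircase is at most $(e^\varepsilon-1)/\varepsilon$ times $\mathrm{OPT}(S,\varepsilon)$. Over all dimensions and all star-shaped $S$, the supremum of the ratio is exactly $\sinh(\varepsilon/2)/(\varepsilon/2)$.*

Section 5 develops the argument for Theorem 1, and Appendix A contains the remaining proofs.

## 4 EXAMPLES

**Spheres and strictly convex hulls.** Let $d\ge2$ and suppose that $S\supseteq\partial K$. This holds for sums of unit vectors in any norm when a record is added or removed. It also holds whenever $K$ is strictly convex, since $S$ contains the extreme points of $K$.

For $0<\|z\|\le2$, the function $u\mapsto\|z-u\|$ on the connected set $\partial K$ is at most 1 at $z/\|z\|$ and at least 1 at $-z/\|z\|$. It therefore takes the value 1, and $S_2=2K$. By Theorem 1, a staircase is optimal for $\varepsilon\le\frac45\sqrt{d-1}$.

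For the Euclidean sphere, a staircase is optimal when $\varepsilon\le d\ln2$ by Theorem 3, and none is optimal when $\varepsilon>8d$ by Theorem 2(a). For fixed $d$ and $\varepsilon\to\infty$, the notch gives an exponential improvement. The notched staircase with $\gamma=t=q^{1/d}$ has error $O(\gamma+(q\gamma+q^2)/\gamma^d)=O(e^{-\varepsilon/d})$. An ordinary staircase with parameter $\gamma$ has error of order $(\gamma^{d+1}+q)/(\gamma^d+q)=\Omega(e^{-\varepsilon/(d+1)})$.

**Sums of outer products.** Let $2\le n\le n'$ and
$$S=\{uv^\top:u\in\mathbb R^n,\ v\in\mathbb R^{n'},\ \|u\|_2,\|v\|_2\le1\}.$$
Then $\|\cdot\|$ is the nuclear norm.

Every positive semidefinite $n\times n$ matrix $M$ of trace at most $n$ can be written as $\sum_{i=1}^nx_ix_i^\top$ with $\|x_i\|_2\le1$. To see this, use the Schur–Horn theorem to choose an orthonormal basis $(b_i)$ in which $M$ has constant diagonal, and put $x_i=M^{1/2}b_i$.

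Any $X\in nK$ has a polar decomposition $X=MW$, with $M$ as above and $WW^\top=I$. Hence $X=\sum_ix_i(W^\top x_i)^\top$, and $S_n=nK$. A staircase is therefore optimal for $\varepsilon\le4\sqrt{nn'-1}/(2n+1)$. This range includes every $\varepsilon\le1$.

**Covariance matrices.** Consider $\sum_ix_ix_i^\top$ for records in the Euclidean unit ball of $\mathbb R^n$, $n\ge2$, where neighboring datasets differ by swapping one record. Here $S=\{xx^\top-yy^\top:\|x\|_2,\|y\|_2\le1\}$ and $d=n(n+1)/2$. The hull norm of $X$ is the larger of the traces of its positive and negative parts.

Decomposing each part as above gives $S_n=nK$. Since $16(d-1)\ge(2n+1)^2$, a staircase is optimal for every $\varepsilon\le1$.

**Sparse sums.** The set of $k$-sparse vectors in $[-1,1]^d$ is star-shaped. Its convex hull is used by Joseph and Yu [2024] and in the experiments of Kulesza et al. [2025]. By Corollary 1, for $\varepsilon\le1$ the staircase is within 4.3% of the optimal error in the hull norm, whatever $d$ and $k$ are.

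Ordinary staircases can be sampled as in Kulesza et al. [2025], given a uniform sampler for $K$. To sample a notched staircase, draw from the ordinary one and reject points of $N$ with probability $1-q$.

## 5 ANALYSIS OUTLINE

### 5.1 Reduction To Radial Densities

We first pass to one dimension, using the upper density and the averaging over spheres from Kulesza et al. [2025]. Let $\mu$ be the cone probability measure on $\partial K$, so that
$$\int_{\mathbb R^d}F=d|K|\int_0^\infty\int_{\partial K}F(ru)\,d\mu(u)\,r^{d-1}dr.$$

**Lemma 2.** *Suppose that $S_m$ is convex and $\mathcal P$ is $(S,\varepsilon)$-private. Then $\mathcal P$ has a bounded Borel density $p$ with $p(z+x)\ge q\,p(z)$ for all $z\in\mathbb R^d$ and $x\in S$. The norm $\|Z\|$ has density $r^{d-1}f(r)$, where $f(r)=d|K|\int p(ru)\,d\mu(u)$. For every integer $j\ge m$,*
$$f(s)\ge q^jf(r)\qquad\text{whenever }|s-r|\le j.\tag{1}$$

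*Proof.* The convex hull of $S_m$ is $mK$, so $S_m=mK$. Suppose that $S_j=jK$ and $y\in K$, and write $jy=x_1+\dots+x_j$ with $x_i\in S$. Then
$$(j+1)y-x_1=y+x_2+\dots+x_j\in jK=S_j.$$
By induction, $S_j=jK$ for all $j\ge m$.

Averaging $\mathcal P(A)\le e^{m\varepsilon}\mathcal P(A+x)$ over $x\in mK$ gives $\mathcal P(A)\le e^{m\varepsilon}|A|/|mK|$. By the Lebesgue differentiation theorem,
$$p(z)=\limsup_{k\to\infty}\frac{\mathcal P(z+K/k)}{|K/k|}$$
is a bounded density of $\mathcal P$. It inherits the privacy inequality at every point. If $|s-r|\le j$ and $u\in\partial K$, then $(s-r)u\in S_j$, so $p(su)\ge q^jp(ru)$. Integrating over $u$ gives (1). □

Unlike in the convex case, the averaged density need not be private. We use it only to prove a lower bound.

### 5.2 Optimality Of Generalized Staircase Mechanisms

Write $\lambda=\lambda_\phi$. For $r>0$ put
$$w(r)=r^{d-1}e^{-\varepsilon r},\qquad\nu(r)=(\phi(r)-\lambda)w(r),$$
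and let both functions vanish for $r\le0$. Let $\nu^\pm=\max(\pm\nu,0)$.

**Definition 5.** An *obstruction* is a pair $0<r<s\le r+m-1$ such that $\phi(r)<\lambda<\phi(s)$ and
$$\sum_{i=0}^{m-1}\nu^-(r+i)>\sum_{k\ge m}\nu(r+k),\qquad\sum_{i=0}^{m-1}\nu^+(s-i)>\sum_{k\ge m}\bigl(-\nu(s-k)\bigr).\tag{2}$$

Every term on the right-hand sides is non-negative, because $r+m>s$ and $s-m<r$. The key step is that any improvement on the staircase produces an obstruction.

**Lemma 3.** *Let $f:(0,\infty)\to[0,\infty)$ be a Borel function with $\int fr^{d-1}dr=1$ that satisfies (1) for $r<s$ and all integers $j\ge m$. If there is no obstruction, then $\int\phi fr^{d-1}dr\ge\lambda$.*

*Proof.* We may assume that the integral is finite. Fix a parameter $\gamma$ attaining $\lambda$. Call $\ell(r)=\lfloor r-\gamma\rfloor$ the *level* of $r$, and call $a(r)=r-\gamma-\ell(r)\in[0,1)$ its *offset*. Define
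$$\Lambda(U)=\int_U(\phi(r)-\lambda)f_\gamma(r)r^{d-1}dr.$$
Then $\Lambda((0,\infty))=0$. For $a_0\in[0,1]$ we have
$$f_{\gamma+a_0}(r)=f_\gamma(r)\bigl(1+(e^\varepsilon-1)\mathbf 1\{a(r)<a_0\}\bigr).$$
The staircase with parameter $\gamma+a_0$ has expected loss at least $\lambda$, so
$$\Lambda(\{r:a(r)<a_0\})\ge0.\tag{3}$$

By Fubini's theorem,
$$\int(\phi-\lambda)fr^{d-1}dr=\int_0^\infty\Lambda(\{f/f_\gamma>\tau\})\,d\tau.$$
It suffices to show that $\Lambda(U)\ge0$ for each set $U=\{f/f_\gamma>\tau\}$. Such a set has the closure property
$$r\in U,\quad\ell(s)\ge\ell(r)+m,\quad a(s)\le a(r)\quad\Longrightarrow\quad s\in U.\tag{4}$$
Indeed, with $j=\ell(s)-\ell(r)$ we have $0<s-r\le j$. Thus $f(s)\ge q^jf(r)$, while $f_\gamma(s)=q^jf_\gamma(r)$.

Let $C_a$ be the set of positive reals with offset $a$. For $E\subseteq C_a$, write $\nu(E)=\sum_{r\in E}\nu(r)$. These sums converge absolutely, since $|\nu(r)|\le e^\varepsilon\int_r^{r+1}(\phi+\lambda)w$. As $f_\gamma(r)=e^{-\varepsilon r}e^{\varepsilon(\gamma+a(r))}$, we have
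$$\Lambda(U)=\int_0^1e^{\varepsilon(\gamma+a)}\,\nu(U\cap C_a)\,da.\tag{5}$$

Call an offset $a$ *low* if $\nu(U\cap C_a)<0$, and *high* if $\nu(C_a\setminus U)>0$. We claim that there are no offsets $b\le a$ with $b$ high and $a$ low.

Suppose that there are. Let $r=\min(U\cap C_a)$. By (4), the nonempty set $C_b\setminus U$ is bounded, and we let $s$ be its maximum. Since $\phi$ is monotone, $a$ being low forces $\phi(r)<\lambda$, and $b$ being high forces $\phi(s)>\lambda$. In particular $r<s$. Since $s\notin U$, property (4) gives $\ell(s)-\ell(r)\le m-1$, and so $s-r\le m-1$.

Again by (4), $U\cap C_a$ consists of all the points $r+k$ with $k\ge m$, together with some of $r,\dots,r+m-1$. Its sum is negative, which gives the first inequality in (2). Likewise, $C_b\setminus U$ consists of all the positive points $s-k$ with $k\ge m$, together with some of $s-m+1,\dots,s$. Its sum is positive, which gives the second inequality. Thus $(r,s)$ is an obstruction. This contradiction proves the claim.

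Let $a_0$ be the infimum of the high offsets, with $a_0=1$ if there are none. An offset $a<a_0$ is not high, so $\nu(U\cap C_a)\ge\nu(C_a)$. An offset $a>a_0$ is not low, by the claim, so $\nu(U\cap C_a)\ge0$. Now (5) and (3) give
$$\Lambda(U)\ge\Lambda(\{r:a(r)<a_0\})\ge0.\qquad\square$$

It remains to rule out obstructions, which we do in Appendix A.1.

**Lemma 4.** *There is no obstruction in either of the following cases:*

*(i) $\phi(r)=r$, $d\ge2$ and $\lambda\ge md/(2\sqrt{d-1})$;*

*(ii) $\phi(2m\sqrt d)\le\lambda$.*

*Proof of Theorem 1.* By Lemmas 2 and 3, it suffices to show that there is no obstruction. In case (a), the condition $r<s\le r+m-1$ is impossible. In case (b) we have $d\ge2$, and Lemma 1 gives
$$h_d\ge\frac{md}{2\sqrt{d-1}}+\frac d{4\sqrt{d-1}}-\frac12\ge\frac{md}{2\sqrt{d-1}},$$
so Lemma 4(i) applies. Case (d) is Lemma 4(ii). In case (c), Lemma 1 gives $h_d\ge2m\sqrt d$. Jensen's inequality then gives $\lambda_\phi\ge\phi(h_d)\ge\phi(2m\sqrt d)$, which is case (d). □

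## 6 Future Directions

Our results do not identify the optimal noise for every non-convex sensitivity space. The range of $\varepsilon$ in Theorem 1(b) has the right order in $d$ for each fixed $m\ge2$, but we do not know its best dependence on $m$.

The general bound in Theorem 4 is within a factor of two of the best possible. For $S=\{0,\pm e_1,\dots,\pm e_d\}$, independent two-sided geometric noise has error $d/\sinh\varepsilon$. Is $d/\sinh\varepsilon$ a lower bound for every $S$?

## A ANALYSIS

### A.1 Proofs Of Lemmas 1 and 4

*Proof of Lemma 1.* Let $R$ be the norm of a sample from any staircase, so that $R$ has density $c\,r^{d-1}f_\gamma(r)$. Since $f_\gamma(r)=e^\varepsilon f_\gamma(r+1)$,
$$\mathbb E\bigl[R(1+1/R)^d\bigr]=c\int_0^\infty(r+1)^df_\gamma(r)\,dr\le e^\varepsilon\,\mathbb ER.$$
The function $r(1+1/r)^d=\sum_k\binom dkr^{1-k}$ is convex. Jensen's inequality gives $(1+1/\mathbb ER)^d\le e^\varepsilon$, which is the first bound. The second follows from $1/(e^x-1)\ge1/x-1/2$ for $x>0$. □

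*Proof of Lemma 4.* Suppose that $(r,s)$ is an obstruction.

(i) Note that $\lambda\ge m$, because $d\ge2\sqrt{d-1}$. Put $\Psi(x)=\nu(x)+\nu(x+m)$, and keep only the first $m$ terms on each right-hand side of (2). The first inequality yields a point $x=r+i<\lambda$ with $\Psi(x)<0$. The second yields a point $y=s-i'>\lambda$ with $\Psi(y-m)>0$. Since $s-m<r$, we have
$$\lambda-m<y-m<x<\lambda.$$

For $z\in(\lambda-m,\lambda)$, the sign of $\Psi(z)$ is that of
$$H(z)=\ln\frac{z+m-\lambda}{\lambda-z}+(d-1)\ln\frac{z+m}z-\varepsilon m.$$
With $u=\lambda-z$, the sign of $H'(z)$ is that of
$$z(z+m)-(d-1)u(m-u)=du^2-(2\lambda+dm)u+\lambda(\lambda+m).$$
This quadratic has discriminant $d^2m^2-4(d-1)\lambda^2\le0$. Hence $H$ is non-decreasing, which contradicts $H(y-m)>0>H(x)$.

(ii) Let $X$ be the set of points $r+i$, $0\le i<m$, at which $\phi<\lambda$. Let $Y$ be the set of positive points $s-i$, $0\le i<m$, at which $\phi>\lambda$. Put $\alpha=\lambda-\phi(r)>0$ and $\beta=\phi(s)-\lambda>0$. By (2) and the monotonicity of $\phi$,
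$$\alpha\sum_{x\in X}w(x)>\beta\sum_{k\ge m}w(r+k),\qquad\beta\sum_{y\in Y}w(y)>\alpha\sum_{l\ge m}w(s-l).$$
Multiplying these inequalities eliminates the loss:
$$\sum_{x\in X,\,y\in Y}w(x)w(y)>\sum_{k,l\ge m}w(r+k)w(s-l).\tag{6}$$

If $x\in X$ and $y\in Y$, then $x<y$ and $y>2m\sqrt d$. For $n=1,2$ it follows that
$$\frac{w(x+nm)\,w(y-nm)}{w(x)\,w(y)}=\Bigl[\Bigl(1+\frac{nm}x\Bigr)\Bigl(1-\frac{nm}y\Bigr)\Bigr]^{d-1}\ge\Bigl(1-\frac{n^2}{4d}\Bigr)^{d-1},$$
where the last expression is read as 1 if $d=1$. This bound is at least $3/4$ for $n=1$ and at least $1/e$ for $n=2$. The two ratios therefore sum to more than 1. Distinct triples $(x,y,n)$ give distinct terms on the right of (6). So the right side is at least the left side, a contradiction. □

### A.2 Proof Of Theorem 3

After rescaling, $K$ is the Euclidean unit ball and $S=\{x:\|x\|\in I\}$, where $I$ is compact and $\{0,1\}\subseteq I\subseteq[0,1]$. Note that $\operatorname{dist}(x,S)=\operatorname{dist}(\|x\|,I)$.

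For $\gamma>0$, only finitely many reals lie at distance exactly $\gamma$ from $I$. As $\gamma\downarrow0$, the indicator of $\{\operatorname{dist}(\cdot,I)>\gamma\}$ converges pointwise to that of $\{\operatorname{dist}(\cdot,I)>0\}$. By dominated convergence, the expected loss of the notched staircase is continuous in $(\gamma,t)\in[0,1]^2$. Values $t>1$ give the same distribution as $t=1$. In this proof, let $\lambda$ denote the minimum expected loss of a notched staircase.

If $\phi\ge\lambda$ on $(0,\infty)$, there is nothing to prove, because private noise has a density by Lemma 2. Otherwise put $t=\sup\{r:\phi(r)<\lambda\}>0$. This is finite because $\lambda$ is an average of $\phi$.

Let $\mathcal P$ be private with finite expected loss. We saw in Section 4 that $S_2=2K$. The function $f$ of Lemma 2 is thus bounded and satisfies (1) for $j\ge2$. In particular it is everywhere positive.

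There is one more constraint on $f$. If $r\le s$ and $\operatorname{dist}(s,I)\le r$, then $I$ meets $[s-r,s+r]$. Hence some two points of norms $r$ and $s$ differ by an element of $S$. Averaging the privacy inequality over all rotations of this pair gives $f(s)\ge qf(r)$.

For $u\in(q,1]$, let $J_u(r)=\min\{j\in\mathbb Z:f(r)>uq^j\}$. Then
$$f(r)=\int_q^1\sum_{j\in\mathbb Z}q^j\,\mathbf 1\{f(r)>uq^j\}\,du=\frac1{1-q}\int_q^1q^{J_u(r)}\,du.$$
It suffices to prove that $\int(\phi-\lambda)q^{J}r^{d-1}dr\ge0$ for each $J=J_u$. The function $J$ is bounded below. For $r<s$ it satisfies
$$J(s)\le J(r)+\max(2,\lceil s-r\rceil),\qquad J(s)\le J(r)+1\ \text{ if }\operatorname{dist}(s,I)\le r.\tag{7}$$

Let $\theta=\sup_{0<r<t}(r-J(r))<\infty$, and choose $\gamma\in(0,1]$ with $\theta-\gamma\in\mathbb Z$. Define
$$J^*(s)=\lceil s-\theta\rceil+\mathbf 1\{t<s<1,\ \operatorname{dist}(s,I)>\gamma\}.$$
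By the definition of $\theta$, we have $J\ge J^*$ on $(0,t)$. We now show that $J\le J^*$ almost everywhere on $(t,\infty)$.

Fix $s>t$ with $s-\theta\notin\mathbb Z$ and $\operatorname{dist}(s,I)\ne\gamma$. Choose $r\in(0,t)$ for which $\delta=\theta-r+J(r)\ge0$ is sufficiently small. Then
$$J(r)+\lceil s-r\rceil=\lceil s-\theta+\delta\rceil=\lceil s-\theta\rceil.$$
Also, $r+\delta$ is a positive element of $\gamma+\mathbb Z$, so $r\ge\gamma-\delta$. There are three cases.

- If $s-r>1$, the first inequality in (7) gives $J(s)\le\lceil s-\theta\rceil$.
- Suppose that $s-r\le1$, and that either $s\ge1$ or $\operatorname{dist}(s,I)<\gamma$. Then $\operatorname{dist}(s,I)\le r$: in the first situation the distance is $s-1$, and in the second it is at most $\gamma-\delta$ for small $\delta$. The second inequality in (7) gives $J(s)\le\lceil s-\theta\rceil$.
- Otherwise $s-r\le1$ and $s$ lies in the notch. Then $J(s)\le J(r)+2=J^*(s)$.

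It follows that $(\phi-\lambda)(q^J-q^{J^*})\ge0$ almost everywhere. Up to a null set, $q^{J^*(\|x\|)}$ is proportional to the density of a notched staircase. Therefore
$$\int(\phi-\lambda)q^Jr^{d-1}dr\ge\int(\phi-\lambda)q^{J^*}r^{d-1}dr\ge0,$$
which proves the first assertion.

Now let $\phi(r)=r$ and $\varepsilon\le d\ln2$. Lemma 1 gives $h_d\ge1$. Run the same argument with $\lambda=t=h_d$. The notch in $J^*$ is empty, so the last integral is non-negative by the definition of $h_d$. Every private distribution thus has error at least $h_d$. □

### A.3 Proof Of Theorem 4

We first compute the staircase error in low dimensions. The value of $h_1$ is due to Geng and Viswanath [2014].

**Lemma 5.** *$h_1=1/(2\sinh(\varepsilon/2))$, and $h_2>2h_1$.*

*Proof.* Let $G$ be geometric, with $\Pr[G=j]=(1-q)q^j$ for $j\ge0$. Put $v=\sqrt q/(1-q)=1/(2\sinh(\varepsilon/2))$. Then $G$ has mean $v\sqrt q$, variance $v^2$, and third central moment $\kappa=v^3(1+q)/\sqrt q$.

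By the mixture representation, the staircase with parameter $\gamma\in(0,1]$ has error
$$\frac d{d+1}\cdot\frac{\mathbb E(\gamma+G)^{d+1}}{\mathbb E(\gamma+G)^d}.$$
Put $y=\gamma+v\sqrt q$. For $d=1$ the error is $(y+v^2/y)/2\ge v$, with equality at $\gamma=\sqrt q/(1+\sqrt q)$. For $d=2$ it is
$$2v+\frac23\cdot\frac{(y-v)^3+\kappa-2v^3}{y^2+v^2}.$$
The numerator is at least $v^3\bigl[(1-\sqrt q)^2/\sqrt q-(1-\sqrt q)^3\bigr]>0$. □

To prove Theorem 4 we reduce to simplices by a triangulation, a familiar device in sumset estimates [Matolcsi and Ruzsa, 2010].

Fix $\eta>0$. Choose a symmetric polytope $Q$ with vertices in $S$ such that $K\subseteq(1+\eta)Q$. Triangulate $\partial Q$ without adding vertices. This divides $\mathbb R^d$ into finitely many cones. Each is generated by linearly independent vectors $v_1,\dots,v_d\in S$ lying in one facet of $Q$, and on that cone $\|\sum_ia_iv_i\|_Q=\sum_ia_i$.

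Let $Z$ be private noise. The boundaries of the cones have volume zero. By Fubini's theorem, there is a vector $z_0$ with $\|z_0\|\le\eta$ such that $Z'=Z+z_0$ almost surely avoids them. The noise $Z'$ is also private.

Condition on $Z'$ lying in the interior of a given cone of positive probability, and let $X>0$ be its coefficient on $v_i$. The cone is closed under adding positive multiples of $v_i$. Privacy therefore gives, for Borel sets $B\subseteq(0,\infty)$,
$$\Pr[X\in B+t]\ge q\Pr[X\in B]\qquad\text{whenever }t>0\text{ and }tv_i\in S.\tag{8}$$
Taking $t=1$ yields $\mathbb EX\ge q\,\mathbb E(X+1)$, so $\mathbb EX\ge1/(e^\varepsilon-1)$.

If $S$ is star-shaped, then (8) holds for all $t\in(0,1]$. Averaging over $t$ gives $\Pr[X\in B]\le e^\varepsilon|B|$. Hence $X$ has the bounded density
$$f(r)=\limsup_{k\to\infty}k\Pr[r<X\le r+1/k].$$
By (8), this density satisfies (1) for $r<s$ and all $j\ge1$. Lemma 3 with $d=m=1$ gives $\mathbb EX\ge h_1$.

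Summing over $i$ and averaging over the cones, we obtain $\mathbb E\|Z'\|_Q\ge d/(e^\varepsilon-1)$ in general, and $\mathbb E\|Z'\|_Q\ge dh_1$ in the star-shaped case. Since $\|Z'\|_Q\le(1+\eta)(\|Z\|+\eta)$, letting $\eta\to0$ proves both bounds.

For $S^\times$ the hull norm is $\ell_1$, and each shift changes only one coordinate. Independent optimal one-dimensional staircases are therefore private, and their error is $dh_1$. □

### A.4 Proof Of Theorem 2

Throughout, $\gamma\in(0,1]$ is a parameter for which the staircase has error $h_d$.

**Part (a).** The mixture representation gives $h_d\ge d\gamma/(d+1)\ge\gamma/2$. As $h_d\le d/\varepsilon<\Delta/4$, both $\gamma$ and $h_d$ are less than $\Delta/2$.

Some interior point $x$ of $K$ satisfies $\|x\|\ge\operatorname{dist}(x,S)>\Delta/2$. The notch with parameters $(\gamma,h_d)$ is therefore a nonempty open set. The notch removes mass only where $\|x\|>h_d$, so the notched staircase has error strictly less than $h_d$.

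**Part (b).** Here $K$ is the $\ell_1$ ball. The set $E=[0,\frac13]\cup[\frac23,1]$ satisfies $E+E=[0,2]$. Given $z=(z',z'')$ with $\|z\|=2$, write $\|z'\|_1=\alpha_1+\alpha_2$ with $\alpha_i\in E$. Split $z'$ into parallel pieces of norms $\alpha_1,\alpha_2$, and split $z''$ into parallel pieces of norms $1-\alpha_1,1-\alpha_2$. This shows that $z\in S_2$. Since $S$ is star-shaped, $S_2=2K$.

A point whose two blocks both have norm $1/2$ shows that $\Delta\ge1/6$. By part (a), we may assume that $C\sqrt d\le\varepsilon\le24d$. Put $\lambda=h_d$ and $\sigma=\lambda/\sqrt d$. Then
$$\sigma\le1/C,\qquad1/\sqrt d\le24/C.$$
Below, $C$ is large and all implied constants are absolute.

*Step 1: two stairs dominate.* Consider the function
$$L(g)=\sum_{j\in\mathbb Z}q^j\int_0^{\max(g+j,0)}(r-\lambda)r^{d-1}dr,\qquad g\in\mathbb R.$$
It is non-negative, because no staircase has error below $\lambda$, and it vanishes at $\gamma$. It is continuously differentiable because $d\ge2$.

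Let $Y$ take the value $y_j=\gamma+j$, for $j\ge0$, with probability $\pi_j\propto y_j^{d-1}q^j$. The equations $L'(\gamma)=0$ and $L(\gamma)=0$ say that
$$\mathbb EY=\lambda,\qquad\operatorname{Var}Y=\lambda^2/d=\sigma^2.$$
Some support point $y_i$ lies within $\sigma$ of $\lambda$, so $y_i\le2\lambda$. All the other support points are at distance at least $1/2$ from $\lambda$, and hence $\pi_i\ge1-4\sigma^2$.

Put $p_\pm=\pi_{i\pm1}/\pi_i=O(\sigma^2)$, where $\pi_j=0$ for $j<0$. The sequence $\pi$ is log-concave, so $\pi_{i\pm n}\le p_\pm^n$ for $n\ge1$. It follows that
$$\lambda-y_i=O(\sigma^2),\qquad\sigma^2=p_++p_-+O(\sigma^4).$$
On the other hand,
$$p_+p_-=\max(1-y_i^{-2},0)^{d-1}\le e^{-(d-1)/(4\lambda^2)}\le e^{-1/(8\sigma^2)}.$$
So one of $p_\pm$ is $O(\sigma^4)$, and the other is $\sigma^2+O(\sigma^4)$.

Let $\{k,k+1\}$ consist of $i$ and its more likely neighbor. Put $c_j=\pi_j(y_j-\lambda)$. Since $\sum_jc_j=0$, we obtain
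$$c_k=-\sigma^2+O(\sigma^4),\qquad c_{k+1}=\sigma^2+O(\sigma^4),\qquad\sum_{j\ne k,k+1}|c_j|=O(\sigma^4).\tag{9}$$

*Step 2: a private perturbation.* Let $\psi(z)=\|z'\|_1-\|z''\|_1$ and $0\le\eta<1/12$. Put $A_j=y_jK$ for $j<k$, and $A_j=(y_j+\eta)K$ for $j>k+1$. For the two dominant stairs, put
$$\begin{aligned}A_k&=y_kK\cup\{z:\|z\|\le y_k+\eta,\ |\psi(z)|\le\tfrac18\},\\A_{k+1}&=y_{k+1}K\cup\{z:\|z\|\le y_{k+1}+\eta,\ |\psi(z)|>\tfrac18\}.\end{aligned}$$

We claim that $A_j+S\subseteq A_{j+1}$ for all $j$. For $j\ne k$ this is the triangle inequality. For $j=k$, it suffices to consider $z\in A_k$ and $x\in S$ with $\|z+x\|>y_{k+1}$. Then $\|z\|>y_k$, so $|\psi(z)|\le1/8$. In passing from $z$ to $z+x$, the two block norms increase by more than $1-\eta$ in total, and one of them increases by at most $1/3$. Thus $\psi$ changes by more than $1/3-\eta>1/4$. It follows that $|\psi(z+x)|>1/8$, and $z+x\in A_{k+1}$.

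By the claim, $F_\eta=\sum_{j\ge0}q^j\mathbf 1_{A_j}$ satisfies $F_\eta(z+x)\ge qF_\eta(z)$ for all $x\in S$. After normalization it is a private density.

*Step 3: the error decreases.* The integral $\int(\|z\|-\lambda)F_\eta(z)\,dz$ vanishes at $\eta=0$. Its right derivative there is a positive multiple of
$$c_k(1-\tau_k)+c_{k+1}\tau_{k+1}+\sum_{j>k+1}c_j,\qquad\text{where }\tau_j=\mu\{u:y_j|\psi(u)|>\tfrac18\}.\tag{10}$$
Under $\mu$, the block norm $\|u'\|_1$ has the $\mathrm{Beta}(d/2,d/2)$ distribution, so $\int\psi^2d\mu=1/(d+1)$. For $j\in\{k,k+1\}$, Chebyshev's inequality gives
$$\tau_j\le\frac{64(2\lambda+1)^2}{d+1}=O(C^{-2}).$$
By (9), the quantity in (10) equals $-\sigma^2(1+O(C^{-2}))$. This is negative once $C$ is a large enough constant. For small $\eta>0$, the normalized $F_\eta$ therefore has error less than $h_d$.

**Part (c).** Take the optimal staircase for the $\ell_1$ ball. Its first two coordinates form private noise for the planar $\ell_1$ ball, and each remaining coordinate is private for $[-1,1]$. By Theorem 1(a), Lemma 5 and Theorem 4,
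$$h_d\ge h_2+(d-2)h_1>dh_1=\mathrm{OPT}(S^\times,\varepsilon).\qquad\square$$
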